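\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Convex Functions on Nonflat Hadamard Manifolds\\
that Are Nonconvex in Every $C^1$ Chart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine when convexity on a Hadamard manifold reduces, near a minimizer, to Euclidean convexity by a $C^1$ change of variables which may depend on the function. This is possible for all convex maxima of finitely many smooth functions if and only if the manifold is flat. If the values may also be rescaled, it is possible if and only if the dimension is two or the curvature is constant. Moreover, a typical convex function with a given minimizer, in the sense of Baire, determines the projective curvature at that point. On an analytic manifold with indecomposable curvature, such as the positive definite matrices of order at least three and determinant one, it determines the metric near the minimizer among analytic metrics, up to a constant factor and a shortening of the rays.
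\end{abstract}

\section{Introduction}
A recurrent argument for optimization on Riemannian manifolds is that a function which is not convex in the Euclidean sense may be convex along the geodesics of a well chosen metric; see \cite{CFLN}, \cite{U94} and \cite{Vis}. When the metric is flat, this amounts locally to a change of variables, a situation now studied under the name of hidden convexity \cite{FHH}. So the argument calls for curvature only if curved metrics make convex some functions that changes of variables do not.

The issue is visible in the work of Bento, Ferreira and Oliveira \cite{BFO}. They extended the proximal point method of \cite{FO} to maxima of finitely many differentiable functions on a Hadamard manifold, asking for convexity only on a level set. To separate their result from the Euclidean one of Kaplan and Tichatschke \cite{KT}, they proposed two examples, one flat and one curved, as functions with no Euclidean convexity around the minimizer. However, this property depends on the coordinates. The first example is convex near its minimizer in the variable $\ln x$. The second is a function of a positive definite matrix $P$ which is invariant under orthogonal conjugation. By a theorem of Davis \cite{Davis}, any such function that is geodesically convex near the identity is convex there in the variable $\ln P$. Thus the following question remains: is there a convex function on a Hadamard manifold that no change of variables makes convex near its minimizer?

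For nondegenerate functions the answer is negative. This is seen locally from the Morse lemma. Globally, Boumal, Criscitiello and Rebjock \cite{BCR} proved that a smooth function satisfying the Polyak--\L ojasiewicz inequality, with a minimizer set diffeomorphic to a Euclidean space, is a convex quadratic in suitable coordinates. Criteria for the existence of some convexifying metric or connection are given in \cite{U94}, \cite{Vis} and \cite{WY}. On the geometric side, Beltrami's theorem says that only in constant curvature can a chart straighten all geodesics, see \cite{Eis}. Other properties of Euclidean convexity that fail in the presence of curvature are studied in \cite{KLLN} and \cite{LP}. These results do not answer the question, because a chart designed for one function need not straighten the geodesics. We know of no earlier result that excludes all such charts.

Our goal is to answer the question on every Hadamard manifold. We prove that each nonflat one carries a convex function in the class of \cite{BFO} which is nonconvex in every $C^1$ chart around a minimizer. If the dimension is at least three and the curvature is not constant, there is such a function, with a unique minimizer, for which not even the level sets can be made convex. In dimension two and in constant curvature this stronger obstruction never occurs. We then show that a single convex function retains much of the geometry. For most convex functions minimized at a point $p$, in the sense of Baire, and for some smooth ones, every $C^1$ change of variables into another Riemannian manifold that keeps the level sets convex preserves the projective curvature at $p$. Hence, in dimension at least five, no countable list of model manifolds accounts for all convex functions. Under analyticity and an algebraic condition on the curvature at $p$, we find all analytic metrics for which such a function is convex near $p$. None of our examples is strongly convex, and this is unavoidable.

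Three ingredients have precedents. Category arguments producing flat behavior in convexity are classical, see \cite{Zam}. Smooth convex counterexamples obtained by prescribing a sequence of level sets are due to Bolte and Pauwels \cite{BP}. The recovery of an inner product from the projective curvature is a known step in the study of geodesically equivalent metrics, see \cite{Mat}.

The paper is arranged in the following way. Section \ref{sec:not} fixes the notation. Section \ref{sec:conv} contains the definitions and the facts on convex functions that we need. In Section \ref{sec:test} we construct three families of convex functions which are sensitive to the curvature. The main results are stated and proved in Section \ref{sec:main}. Finally, Section \ref{sec:ex} gives two examples on positive definite matrices.

\subsection{Notation and terminology}\label{sec:not}
The standard facts of Riemannian geometry used here can be found in \cite{Sakai}. Smooth means $C^\infty$. {\it Throughout, $M$ is a Hadamard manifold of dimension $n\geq2$}, with metric $g=\langle\,,\rangle$, norm $\|\;\|$, distance $d$ and Levi-Civita connection $\nabla$. Our convention is $R(u,v)w=\nabla_u\nabla_vw-\nabla_v\nabla_uw-\nabla_{[u,v]}w$, so that $\langle R(u,v)v,u\rangle$ is the sectional curvature of an orthonormal pair $u,v$. Level sets are denoted by $L_f(c)=\{q: f(q)\leq c\}$.

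Given $p\in M$ and an orthonormal basis $e_1,\ldots,e_n$ of $T_pM$, we identify $M$ with $\mathbb R^n$ through $\exp_p$. In these {\it normal coordinates}, $u\cdot v$ and $|u|$ are the Euclidean product and norm, $R$ is the curvature tensor at $p$, and $r=d(\cdot,p)=|X|$. We also regard $X$ as the radial field $\grad(r^2/2)$. The Christoffel symbols satisfy
\begin{equation}\label{eq:gamma}
\Gamma_X(X,X)=0,\qquad \Gamma_X(u,u)=\tfrac23R(X,u)u+O(|X|^2|u|^2),
\end{equation}
and $\Hess h(u,u)=D^2h(u,u)-dh(\Gamma_X(u,u))$. Since $M$ is Hadamard, the distance to a point or to a geodesic segment is convex, and $\Hess(r^2/2)\geq g$.

By the {\it projective curvature} at $p$ we mean the map that sends $(u,v)$ to the class of $R(u,v)v$ modulo $\spn\{u,v\}$. It is an equivalent form of Weyl's projective tensor, but we only need the following property.

\begin{proposition}\label{p:iso}
If an algebraic curvature tensor satisfies $R(u,v)v\in\spn\{u,v\}$ for all $u,v$, then all its sectional curvatures are equal.
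\end{proposition}
\begin{proof}
For $v\neq0$, the operator $u\mapsto R(u,v)v$ preserves $v^\perp$ and every nonzero vector of $v^\perp$ is an eigenvector. So it is scalar on $v^\perp$, and all planes containing $v$ have the same curvature. Given two planes, there is a third one containing a nonzero vector of each.
\end{proof}

\section{Convexity in Hadamard manifolds}\label{sec:conv}
In this section we say what it means to make a function convex by a change of variables, and we prepare two tools for building convex functions.

A function on a Riemannian manifold is {\it convex near $p$} (respectively, {\it quasiconvex near $p$}) if it is convex (respectively, quasiconvex) along all geodesic segments in some neighborhood of $p$. We use two classes of functions on $M$:
\begin{itemize}
\item $\mathcal F$ is the set of convex functions with compact level sets which are the maximum of finitely many smooth functions;
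\item $\mathcal C_p$ is the set of convex functions $f\geq0$ with $f(p)=0$. It is completely metrizable in the topology of uniform convergence on compact sets.
\end{itemize}

\begin{definition}
A $C^1$ chart at $p$ into a Riemannian manifold $M'$ is a $C^1$ diffeomorphism $\Phi$ from a neighborhood of $p$ onto an open subset of $M'$. We write $R'$ for the curvature tensor of $M'$ at $\Phi(p)$, carried to $T_pM$ by the isomorphism $d\Phi_p$. A function $f$ is convexifiable (respectively, quasiconvexifiable) at $p$ if $f\circ\Phi^{-1}$ is convex (respectively, quasiconvex) near $\Phi(p)$ for some $C^1$ chart into the Euclidean space $\mathbb R^n$.
\end{definition}

If $\chi\circ f$ is convexifiable for some strictly increasing $\chi$, then $f$ is quasiconvexifiable. Extra variables do not help: a $C^1$ submersion from an open subset of $\mathbb R^N$ to $M$ restricts to the inverse of a chart on a suitable affine subspace.

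\begin{proposition}\label{p:supp}
Let $\phi$ be continuous on an interval. Suppose that for each interior point $t$ there is a $C^2$ function $l$ with $l\leq\phi$ near $t$, $l(t)=\phi(t)$ and $l''(t)\geq0$. Then $\phi$ is convex.
\end{proposition}
\begin{proof}
For $\epsilon>0$ and $a$ affine, $\phi(t)+\epsilon t^2-a(t)$ has no interior local maximum. So $\phi(t)+\epsilon t^2$ lies below its chords. Let $\epsilon$ tend to $0$.
\end{proof}

A function $f\in\mathcal C_p$ has a subgradient $\xi$ at each point $q$, see \cite{U94}. If $c$ is a smooth curve with $c(0)=q$, then $l(t)=f(q)+\langle\xi,\exp_q^{-1}c(t)\rangle$ is a minorant of $f\circ c$, and
\begin{equation}\label{eq:sub}
l'(0)=\langle\xi,\dot c(0)\rangle,\qquad l''(0)=\langle\xi,\nabla_{\dot c}\dot c(0)\rangle,\qquad \langle\xi,X\rangle\geq f(q)=l(0).
\end{equation}
The last relation is the subgradient inequality evaluated at $p$.

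\begin{corollary}\label{c:glob}
Let $f_1,\ldots,f_m$ be smooth on $M$ and bounded above by a multiple of $1+r^4$, and let $h=\max_if_i$. Suppose that $h(p)=0$ and that, on a ball $r\leq r_0$, we have $h\geq0$ and $\Hess f_i\geq0$ wherever $f_i=h$. Then, for $L$ large,
\[
f=\max\{h,\;L(16r^4-r_0^4)\}
\]
belongs to $\mathcal F\cap\mathcal C_p$ and equals $h$ for $r\leq r_0/2$.
\end{corollary}
\begin{proof}
For $L$ large, only the last function is active where $r\geq r_0$, and it is convex. So at every point each active function has a positive semidefinite Hessian, and Proposition \ref{p:supp} applies along geodesics. The other assertions are clear.
\end{proof}

\begin{definition}
An open set $\mathcal U\subset\mathcal C_p$ is a local condition if, for each neighborhood $V$ of $p$, there is a nonempty open set $\mathcal W\subset\mathcal C_p$ with the following property: every $f\in\mathcal C_p$ that agrees on $V$ with a positive multiple of an element of $\mathcal W$ belongs to $\mathcal U$.
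\end{definition}

\begin{proposition}\label{p:baire}
The intersection of countably many local conditions is a dense $G_\delta$ subset of $\mathcal C_p$ and contains a smooth function.
\end{proposition}
\begin{proof}
Let $\mathcal Z$ be the set of smooth functions in $\mathcal C_p$ that vanish near $p$. First we show that $\mathcal Z$ is dense. By a theorem of Greene and Wu \cite{GW}, a locally strongly convex function on a Riemannian manifold is a uniform limit of smooth convex functions. So, given $h\in\mathcal C_p$ and $\beta>0$, there is a smooth convex $h_\beta$ with $|h_\beta-h-\beta r^2|<\beta$. Take a smooth, convex, nondecreasing $\chi_\beta$ which vanishes on $(-\infty,2\beta]$ and is within $3\beta$ of $\max\{t,0\}$. Then $\chi_\beta\circ h_\beta\in\mathcal Z$ tends to $h$ as $\beta\to0$.

Now let $\mathcal U$ be a local condition and let $f_0\in\mathcal Z$ vanish on $V$. Take $h\in\mathcal W\cap\mathcal Z$. Then $f_0+th\in\mathcal U\cap\mathcal Z$ for $t>0$, and it tends to $f_0$ in the Fr\'echet space $C^\infty(M)$ as $t\to0$. Hence $\mathcal U$ is open and dense in $\mathcal C_p$, and its trace on the closure of $\mathcal Z$ in $C^\infty(M)$ is open and dense in that closure. Baire's theorem applies to both spaces.
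\end{proof}

\section{Convex functions that detect the curvature}\label{sec:test}
In this section we present three constructions. The first uses the sign of the curvature, the second measures one component of the curvature tensor, and the third compares two connections.

\subsection{Functions minimized on a hypersurface}
\begin{lemma}\label{l:waist}
Let $y$ be a $C^1$ function near $p$ with $y(p)=0$ and $dy_p\neq0$. Let $\omega$ be positive and continuous, with a strict local maximum at $p$. Then $\max\{y,\omega y^2\}$ is not convexifiable at $p$.
\end{lemma}
\begin{proof}
Near $p$ the function equals $y$ where $y\geq0$ and $\omega y^2$ where $y\leq0$. Suppose that its expression $h$ in a $C^1$ chart is convex near the origin, which corresponds to $p$. The zero set of $h$ is a convex $C^1$ hypersurface, hence a piece of a hyperplane. Choose linear coordinates $(x,t)$ in which this hyperplane is $t=0$ and $y=\lambda(x)t+o(t)$, with $\lambda>0$.

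For $x$ small and $t\geq0$, the function $\lambda(x)t=\lim_{s\downarrow0}h(x,st)/s$ is convex. The midpoint inequality for $(x,2)$ and $(2x'-x,0)$ gives $\lambda(x')\leq\lambda(x)$ for all small $x,x'$. So $\lambda$ is constant. Therefore
\[
\lambda^2\omega(x,0)=\lim_{s\downarrow0}h(x,-s)/s^2
\]
is a convex function of $x$ with a strict local maximum, which is impossible.
\end{proof}

\begin{proposition}\label{p:waist}
Suppose that $n=2$ or that $M$ has constant curvature, and that the curvature $K$ is negative at $p$. Then some $f\in\mathcal F\cap\mathcal C_p$ is not convexifiable at $p$.
\end{proposition}
\begin{proof}
The hypersurface $H=\{X_n=0\}$ is totally geodesic. Let $y$ be the signed distance to it, so that $|y|\leq r$. In both cases $g=dy^2+J^2g_H$, where $\partial_y^2J=-KJ$, and $J=1$, $\partial_yJ=0$ on $H$. Hence
\[
\Hess y(u,u)=\frac{\partial_yJ}{J}\left(\|u\|^2-dy(u)^2\right).
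\]
Put $k=-K(p)/2$. Near $p$ we have $y\,\partial_yJ/J\geq ky^2$. Thus $\Hess y\geq0$ where $y\geq0$, and $\Hess(y^2)(u,u)\geq dy(u)^2+2ky^2\|u\|^2$. Let $\omega=1-kr^2/6$. Near $p$ we also have $\omega\geq1/2$, $\|d\omega\|\leq kr/3$ and $\Hess\omega\geq-(k/2)g$, so
\[
\Hess(\omega y^2)(u,u)\geq\tfrac12dy(u)^2+\tfrac k2y^2\|u\|^2-\tfrac43kr\,|dy(u)|\,|y|\,\|u\|.
\]
This is nonnegative for $r$ small. Apply Corollary \ref{c:glob} to $y$ and $\omega y^2$, and then Lemma \ref{l:waist}.
\end{proof}

\subsection{Maxima of cubic polynomials}\label{sec:cubic}
In this subsection $n\geq3$. We fix $p$, an orthonormal basis $e_1,\ldots,e_n$ of $T_pM$ and $\epsilon\in(0,1)$. We build a function whose level sets are plates of width about $s$ and thickness about $s^3$. At this scale a $C^1$ chart can only add one and the same function to the heights of all plates, while the curvature still bends the geodesics. Three plates will impose incompatible conditions on the added function.

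Write $X=(x,z)$ with $z=X_n$, identify $x$ with $(x,0)$, and put
\[
\Lambda_s(x,z)=(sx,s^3z),\qquad S_X(u)=-\tfrac23\langle R(X,u)u,e_n\rangle .
\]
Define vectors $v_i$ and linear forms $\alpha_i,\ell_i$, with $\alpha_i(v_i)=1$ and $\ell_i(v_i)=0$, by
\[
\begin{array}{lll}
v_1=e_1,&\alpha_1=X_1,&\ell_1=X_2,\\
v_2=e_2,&\alpha_2=X_2,&\ell_2=X_1,\\
v_3=e_1+e_2,\quad&\alpha_3=X_1,\quad&\ell_3=X_1-X_2.
\end{array}
\]
For positive constants $\kappa$, $A_i$ and $\delta<1$, and $i=1,2,3$, set
\begin{align*}
P_i(X)&=\tfrac12\alpha_i(X)^2S_X(v_i),&
Q_i(X)&=\epsilon\,\alpha_i(X)^2+\kappa|X-\alpha_i(X)v_i|^2,\\
N_i(X)&=\max\{|\ell_i(X)|,\tfrac18|X|_\infty\},&
w_i&=A_iN_i^3+N_iQ_i,\\
b_i&=1+\delta^{2i},& c_i&=\delta^{1-2i}.
\end{align*}
Here $N_i$ is a polyhedral norm and $Q_i$ is a positive definite quadratic form. On the rectangle
\[
\mathcal D=\{x_1e_1+x_2e_2:\ 4\leq x_1\leq7,\ 1\leq x_2\leq3\}
\]
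we have $N_i=\ell_i\in[1,7]$. Write $\Delta_i\phi(x)=\phi(x+v_i)-2\phi(x)+\phi(x-v_i)$. As $S_{v_i}(v_i)=0$ and $Q_i(v_i)=\epsilon$, we get
\begin{equation}\label{eq:diff}
\Delta_iP_i(x)=S_x(v_i),\qquad \Delta_iw_i(x)=2\epsilon\,\ell_i(x)\leq14\epsilon\qquad\text{if } x\pm v_i\in\mathcal D.
\end{equation}

We now choose the constants. The quadratic form $S_X-D^2P_i(X)$ is linear in $X$ and vanishes at $v_i$. So, at $u=\alpha_i(u)v_i+u'$, its absolute value is at most a constant times $N_i(X)(|\alpha_i(u)||u'|+|u'|^2)$. We take $\kappa$ so large that
\begin{equation}\label{eq:c1}
|S_X(u)-D^2P_i(X)(u,u)|\leq N_i(X)Q_i(u)\qquad\text{for all } X,u,i.
\end{equation}
Next we take $A_3$, $A_2$, $A_1$, in this order, so large that $3A_iN_i^2\geq4Q_i$ everywhere and $|P_i-P_j|+w_j-w_i\leq-1$ on $\mathcal D$ for $j>i$. The number $c_i(b_j-b_i)=\delta^{2(j-i)+1}-\delta$ is at least $-1$ for $j>i$ and at least $1/\delta-1$ for $j<i$. Hence we can take $\delta$ so small that
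\begin{equation}\label{eq:c2}
|P_i-P_j|+w_j-w_i\leq c_i(b_j-b_i),\quad w_i+1\leq b_ic_i\qquad\text{on }\mathcal D,\text{ for all } i,j.
\end{equation}

\begin{lemma}\label{l:F}
There is $F\in\mathcal F\cap\mathcal C_p$, a maximum of polynomials in $X$ of degree at most four, such that
\begin{equation}\label{eq:F}
F(X)\geq\max_{i=1,2,3}\frac{|z-P_i(X)|+w_i(X)}{b_i},
\end{equation}
with equality near $p$. In particular, $p$ is its only minimizer.
\end{lemma}
\begin{proof}
Since $t\mapsto A_it^3+tQ_i(X)$ is strictly increasing, the right-hand side of \eqref{eq:F} is the maximum of the cubic polynomials $h/b_i$, where
\[
h=\pm(z-P_i)+A_i\lambda^3+\lambda Q_i,\qquad\lambda\in\{\pm\ell_i,\pm X_1/8,\ldots,\pm X_n/8\}.
\]
If $h/b_i$ is active at $X\neq0$, then $t:=\lambda(X)=N_i(X)>0$. Write $Q_i(X,u)$ for the bilinear form of $Q_i$. By \eqref{eq:gamma},
\begin{align*}
\Hess h(u,u)={}&\pm\left(S_X(u)-D^2P_i(X)(u,u)\right)+2tQ_i(u)\\
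&+6A_it\lambda(u)^2+4\lambda(u)Q_i(X,u)+O(|X|^2|u|^2).
\end{align*}
The Cauchy--Schwarz inequality and the choice of $A_i$ give
\[
4|\lambda(u)Q_i(X,u)|\leq\frac t2Q_i(u)+\frac{8Q_i(X)}{t}\lambda(u)^2\leq\frac t2Q_i(u)+6A_it\lambda(u)^2.
\]
Together with \eqref{eq:c1}, this yields $\Hess h(u,u)\geq\frac12N_i(X)Q_i(u)-O(|X|^2|u|^2)$, which is nonnegative for $X$ small. At $X=0$ the Hessian vanishes. So Corollary \ref{c:glob} applies.
\end{proof}

The functions $P_i$ and $w_i$ are positively homogeneous of degree three. Hence, as $s\downarrow0$, the function $s^{-3}F\circ\Lambda_s$ converges uniformly on compact sets to
\[
\bar F(x,z)=\max_{i=1,2,3}\frac{|z-P_i(x)|+w_i(x)}{b_i}.
\]
For fixed $c$, \eqref{eq:F} gives $|X|=O(s)$ and then $z=O(s^3)$ on $L_F(cs^3)$. So the sets $\Lambda_s^{-1}L_F(cs^3)$ are uniformly bounded. Finally, \eqref{eq:c2} and the triangle inequality give
\begin{equation}\label{eq:active}
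x\in\mathcal D,\quad|z-P_i(x)|+w_i(x)<b_ic_i\quad\Longrightarrow\quad\bar F(x,z)<c_i .
\end{equation}

The next lemma is the central step of the paper. Note that its hypothesis \eqref{eq:sand} holds for $f=F$.

\begin{lemma}\label{l:meas}
Let $f\in\mathcal C_p$ satisfy, for a sequence of positive numbers $s$ tending to $0$,
\begin{equation}\label{eq:sand}
\max\{f:\ F\leq c_is^3\}<\min\{f:\ F=(c_i+\epsilon)s^3\},\qquad i=1,2,3.
\end{equation}
Let $\Phi$ be a $C^1$ chart at $p$ into a Riemannian manifold $M'$ such that $f\circ\Phi^{-1}$ is quasiconvex near $\Phi(p)$. Then
\[
\left|\langle(R-R')(e_2,e_1)e_1,e_n\rangle\right|\leq80\epsilon .
\]
\end{lemma}
\begin{proof}
All limits are taken along the given sequence. Let $C_{i,s}$ be the level set of $f$ at the value on the left of \eqref{eq:sand}. It is connected, contains $p$ and avoids the set $\{F=(c_i+\epsilon)s^3\}$. So
\begin{equation}\label{eq:incl}
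L_F(c_is^3)\subset C_{i,s}\subset L_F((c_i+\epsilon)s^3).
\end{equation}
For $s$ small, $\Phi(C_{i,s})$ contains the minimizing geodesic of $M'$ between any two of its points.

{\it Step 1: the chart at small scales.} On $M'$ we use the coordinates $Y\mapsto\exp_{\Phi(p)}(d\Phi_pY)$. In them $\Phi(0)=0$, $d\Phi_0=I$, and \eqref{eq:gamma} holds for $M'$ with $R'$ in place of $R$. Near the origin, the image of $\{z=0\}$ is the graph of a $C^1$ function $\varphi$ with $\varphi(0)=0$ and $d\varphi_0=0$. Put
\[
\Psi(x,z)=(x,z-\varphi(x)),\qquad\varphi_s(x)=s^{-3}\varphi(sx).
\]
No bound on $\varphi_s$ will be needed. The $C^1$ map $\Psi\circ\Phi$ preserves $\{z=0\}$ and its differential at $0$ is $I$. So it has the form $(x+o(|X|),\,z(1+o(1)))$, and the same holds for its inverse. Therefore
\begin{equation}\label{eq:blow}
\Lambda_s^{-1}\circ(\Psi\circ\Phi)^{\pm1}\circ\Lambda_s\longrightarrow\mathrm{id}\qquad\text{uniformly on compact sets.}
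\end{equation}

{\it Step 2: second differences of $\varphi_s$.} Let $S'$ be defined as $S$, with $R'$ in place of $R$. We claim that, if $x\pm v_i\in\mathcal D$,
\begin{equation}\label{eq:key}
|\Delta_i\varphi_s(x)+S_x(v_i)-S'_x(v_i)|\leq20\epsilon+o(1).
\end{equation}
Fix a sign $\sigma\in\{-1,1\}$ and put $x_\pm=x\pm v_i$,
\[
z_\pm=P_i(x_\pm)+\sigma\left(b_ic_i-w_i(x_\pm)-\epsilon\right),\qquad
Y_\pm=\left(sx_\pm,\ \varphi(sx_\pm)+s^3z_\pm\right).
\]
By \eqref{eq:c2} and \eqref{eq:active}, $\bar F(x_\pm,z_\pm)<c_i$. As $\Psi(Y_\pm)=\Lambda_s(x_\pm,z_\pm)$, it follows from \eqref{eq:blow} and \eqref{eq:incl} that $Y_\pm\in\Phi(C_{i,s})$ for $s$ small.

Let $Y:[-1,1]\to M'$ be the minimizing geodesic from $Y_-$ to $Y_+$. Both $Y$ and $\dot Y$ are $O(s)$, so $\ddot Y=O(s^3)$ by \eqref{eq:gamma}. Since $\varphi(sx_\pm)=o(s)$, we get $Y(t)=s(x+tv_i)+o(s)$ and $\dot Y(t)=sv_i+o(s)$. Using \eqref{eq:gamma} again, $\ddot Y=-\frac23s^3R'(x,v_i)v_i+o(s^3)$ uniformly in $t$. Thus
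\[
2Y(0)=Y_++Y_-+\tfrac23s^3R'(x,v_i)v_i+o(s^3).
\]
The first $n-1$ coordinates of $Y(0)$ are $sx+O(s^3)$. Since $d\varphi$ is continuous and vanishes at $0$, the value of $\varphi$ there is $\varphi(sx)+o(s^3)$. Consequently $\Lambda_s^{-1}\Psi(Y(0))=(x+o(1),z_s)$, where
\begin{equation}\label{eq:zs}
2z_s=z_++z_-+\Delta_i\varphi_s(x)-S'_x(v_i)+o(1).
\end{equation}
On the other hand, $Y(0)\in\Phi(C_{i,s})$. By \eqref{eq:incl} and \eqref{eq:blow}, $z_s$ is bounded and $\bar F(x,z_s)\leq c_i+\epsilon+o(1)$. In particular,
\[
\sigma(z_s-P_i(x))\leq b_i(c_i+\epsilon)-w_i(x)+o(1).
\]
Substituting \eqref{eq:zs} and the values of $z_\pm$, we obtain
\[
\sigma\left(\Delta_i\varphi_s(x)+\Delta_iP_i(x)-S'_x(v_i)\right)\leq\Delta_iw_i(x)+2b_i\epsilon+2\epsilon+o(1).
\]
As $b_i\leq2$ and $\sigma$ is arbitrary, \eqref{eq:key} follows from \eqref{eq:diff}.

{\it Step 3: elimination of $\varphi_s$.} Write $(a,b)$ for $ae_1+be_2$. Expanding the terms shows that every function $\phi$ on $\mathcal D$ satisfies
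\begin{multline*}
\Delta_3\phi(6,2)-\Delta_3\phi(5,2)-2\Delta_1\phi(6,2)+\Delta_1\phi(6,1)+\Delta_1\phi(5,1)\\
-\Delta_2\phi(7,2)+\Delta_2\phi(6,2)=0.
\end{multline*}
All points involved lie in $\mathcal D$, and the absolute values of the coefficients add up to $8$. Take $\phi=\varphi_s$ and use \eqref{eq:key}. Since $U_x=S_x-S'_x$ is linear in $x$,
\[
\left|U_{e_1}(e_1+e_2)-U_{e_1}(e_1)-2U_{e_2}(e_1)-U_{e_1}(e_2)\right|\leq160\epsilon .
\]
The tensor $Z=R-R'$ is skew-symmetric in its first two arguments. So the expression inside the absolute value equals
\[
-\tfrac23\langle Z(e_1,e_2)e_1-2Z(e_2,e_1)e_1,\,e_n\rangle=2\langle Z(e_2,e_1)e_1,e_n\rangle,
\]
and the lemma is proved.
\end{proof}

\subsection{Functions that are almost affine at a point}
Fix normal coordinates at $p$. For a smooth metric $g'$ near $p$, with connection $\nabla'$, let $T=\nabla-\nabla'$. This is a symmetric tensor, and the geodesics of $g'$ satisfy $\nabla_{\dot c}\dot c=T(\dot c,\dot c)$.

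\begin{lemma}\label{l:aff}
Let $e,\xi\in\mathbb R^n$ with $e\neq0$ and $\xi\cdot e\geq0$. There are local conditions $\mathcal U_1,\mathcal U_2,\ldots$ with the following property. If $f\in\bigcap_j\mathcal U_j$ is convex near $p$ for a smooth metric $g'$, then, for each $v$, the first nonzero Taylor coefficient at $0$ of $s\mapsto\xi\cdot T_{se}(v,v)$, if there is one, is positive.
\end{lemma}
\begin{proof}
For $0<s<1/j$, let $q=se$ and $\lambda=(\xi+s^je)\cdot\exp_q^{-1}$, where vectors at $q$ are written in the normal coordinates of $p$. Then $\lambda$ and $\Hess\lambda$ vanish at $q$. Let $\mathcal U_j$ be the open set of those $f\in\mathcal C_p$ for which there are $s\in(0,1/j)$, $\rho\in(0,s^j]$, $\theta>0$ and $\eta\in\mathbb R$ with
\begin{equation}\label{eq:aff}
|\theta f-\eta-\lambda|<2s^j\rho^2\qquad\text{on the closed ball }\bar B_\rho(q).
\end{equation}

To see that $\mathcal U_j$ is a local condition, it suffices to find, for each $s$, a function $h\in\mathcal C_p$ satisfying \eqref{eq:aff} for some $\rho,\theta,\eta$. Let $l=\lambda+s^jd^2(\cdot,q)$. Its Hessian is positive definite at $q$, and its derivative at $q$ in the direction of $p$ is negative, because $(\xi+s^je)\cdot e>0$. So there is a small ball $B$ centered at $q$, with $p\notin\bar B$, such that $l$ is convex on $B$ and $l(q_-)<0$ at the point $q_-$ where the segment $[p,q]$ meets $\partial B$. Put $\eta=-l(q_-)/2$. The function $l+\eta$ is negative near $q_-$. Hence, for $L$ large, $l+\eta<L\,d(\cdot,[p,q])$ on $\partial B$. Define
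\[
h=\max\{l+\eta,\ L\,d(\cdot,[p,q])\}\ \text{ on }B,\qquad h=L\,d(\cdot,[p,q])\ \text{ elsewhere}.
\]
This function is locally convex, so $h\in\mathcal C_p$. It equals $l+\eta$ near $q$, which gives \eqref{eq:aff} with $\theta=1$ and $\rho$ small.

Now let $f$ and $g'$ be as in the statement. We may assume $|v|\leq1/2$. For $j$ large, take $s,\rho$ as in \eqref{eq:aff} and let $c$ be the geodesic of $g'$ with $c(0)=q$ and $\dot c(0)=v$. Then $c([-\rho,\rho])\subset\bar B_\rho(q)$. Convexity of $f\circ c$, \eqref{eq:aff} and Taylor's formula give
\[
-8s^j\rho^2\leq\lambda(c(\rho))+\lambda(c(-\rho))=\rho^2(\xi+s^je)\cdot T_q(v,v)+O(\rho^3),
\]
with a constant independent of $j$. Thus, for each large $j$, there is $s\in(0,1/j)$ with $\xi\cdot T_{se}(v,v)\geq-Cs^j$. This excludes a negative leading coefficient.
\end{proof}

\section{Changes of Variables for Convex Problems}\label{sec:main}
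In this section we prove the main results. The first identifies the manifolds on which a change of variables can take the place of the metric.

\begin{theorem}\label{t:1}
Let $M$ be a Hadamard manifold of dimension $n\geq2$.
\begin{itemize}
\item[i)] Every $f\in\mathcal F$ is convexifiable at each of its minimizers if and only if $M$ is flat.
\item[ii)] Suppose that $n=2$ or that the curvature is constant. Then each $p\in M$ has a smooth chart in which $f^2$ is convex in the Euclidean sense for all $f\in\mathcal C_p$. In particular, every convex function is quasiconvexifiable at its minimizers.
\item[iii)] Suppose that $n\geq3$ and that the curvature is not constant. Then some $f\in\mathcal F$ has a unique minimizer and is not quasiconvexifiable there. It can be taken to be a maximum of polynomials of degree at most four in normal coordinates.
\end{itemize}
\end{theorem}

The second result describes what a single function retains of the geometry. Write $u\wedge v$ for the map $w\mapsto\langle v,w\rangle u-\langle u,w\rangle v$. We call the curvature at $p$ {\it decomposable} if $T_pM$ is an orthogonal sum of two or more nonzero subspaces such that $R(u,v)$ is a multiple of $u\wedge v$ whenever $u$ and $v$ lie in different summands. Otherwise we call it {\it indecomposable}.

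\begin{theorem}\label{t:2}
Let $p\in M$. There is a dense $G_\delta$ set $\mathcal G_p\subset\mathcal C_p$, containing smooth functions, such that each $f\in\mathcal G_p$ has $p$ as its only minimizer and has the following properties.
\begin{itemize}
\item[i)] If $\Phi$ is a $C^1$ chart at $p$ into a Riemannian manifold and $f\circ\Phi^{-1}$ is quasiconvex near $\Phi(p)$, then $\Phi$ preserves the projective curvature at $p$:
\[
R'(u,v)v-R(u,v)v\in\spn\{u,v\},\qquad u,v\in T_pM.
\]
\item[ii)] If $f$ is convex near $p$ for a smooth metric $g'$, with curvature $R'$ at $p$, then there is a positive semidefinite symmetric form $B$ such that
\begin{equation}\label{eq:RB}
R'(u,v)w=R(u,v)w-B(v,w)u+B(u,w)v .
\end{equation}
\end{itemize}
If, in addition, $g$ is real analytic and its curvature at $p$ is indecomposable, then:
\begin{itemize}
\item[iii)] $f$ is convex near $p$ for a real analytic metric $g'$ if and only if, near $p$,
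\begin{equation}\label{eq:uniq}
g'=c\left(g-\psi(r)\,dr^2\right)
\end{equation}
for some constant $c>0$ and some function $\psi\geq0$.
\end{itemize}
\end{theorem}

\begin{remark}
The functions in Theorem \ref{t:1} that are not convexifiable cannot be strongly convex. Indeed, near $p$ the subgradients are bounded and $\Gamma_X=O(|X|)$. So Proposition \ref{p:supp} shows that a strongly convex function is convex along straight lines near the origin of normal coordinates. Some regularity of the chart is also necessary. If $f\in\mathcal C_p$ has a unique minimizer, the homeomorphism $X\mapsto f(X)X/|X|$ turns $f$ into the Euclidean norm.
\end{remark}

\begin{remark}
The curvature is always decomposable for $n\leq3$. For $n\geq4$, almost every algebraic curvature tensor is indecomposable. In fact, the planes form a family of dimension $2(n-2)$, and for each plane the proportionality of $R(u,v)$ to $u\wedge v$ imposes $\binom n2-1>2(n-2)$ independent linear conditions.
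\end{remark}

Before proving the theorems we need three more lemmas.

\begin{lemma}\label{l:pos}
Suppose that $n=2$ or that the curvature is constant. There is a smooth chart at $p$, onto a ball, in which every straight line $c$, with $v=\dot c$, satisfies
\[
\nabla_{\dot c}\dot c=aX+bv,\qquad a\geq|v|^2,\quad|b|\leq|v|.
\]
\end{lemma}
\begin{proof}
In both cases the planes through the origin of normal coordinates are totally geodesic. So $\Gamma_X(v,v)=\alpha X+\beta v$, where we take $\alpha=\beta=0$ if $X$ and $v$ are dependent. Otherwise let $v^\perp$ be the component of $v$ orthogonal to $X$. For $|X|\leq1$, \eqref{eq:gamma} gives $|\Gamma_X(v,v)|\leq C|X||v^\perp||v|$. As $|X||v^\perp|$ is the area spanned by $X$ and $v$, Cramer's rule yields
\[
|\alpha|\leq C|v|^2,\qquad|\beta|\leq C|X||v|.
\]
Put $2A=C+2$ and define coordinates $Y$ by $X=(1+A|Y|^2)Y$. Along a line with $\dot Y=w$,
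\[
v=(1+A|Y|^2)w+2A(Y\cdot w)Y,\qquad\ddot X=2A|w|^2Y+4A(Y\cdot w)w.
\]
Expressing $Y$ and $w$ through $X$ and $v$, we get $\ddot X=a_0X+b_0v$, with $a_0=(2A+O(|X|^2))|v|^2$ and $b_0=O(|X||v|)$. Since $\nabla_{\dot c}\dot c=\ddot X+\Gamma_X(v,v)$, the assertion holds on a small ball.
\end{proof}

\begin{lemma}\label{l:conf}
If a metric $g'$ satisfies \eqref{eq:RB} and the curvature of $g$ at $p$ is indecomposable, then $g'_p$ is a multiple of $g_p$.
\end{lemma}
\begin{proof}
Write $g'_p=\langle A\cdot,\cdot\rangle$, and recall that each $R'(x,y)$ is skew-adjoint for $g'_p$. If $u$ is an eigenvector of $A$, this gives $\langle R'(x,y)u,u\rangle=0$. By \eqref{eq:RB}, $B(y,u)\langle x,u\rangle=B(x,u)\langle y,u\rangle$ for all $x,y$. So $B(\cdot,u)=\beta_u\langle\cdot,u\rangle$ for some number $\beta_u$.

If $Au=au$ and $Av=bv$, with $u,v\neq0$, then $b\langle R'(x,y)u,v\rangle+a\langle R'(x,y)v,u\rangle=0$. By \eqref{eq:RB}, this reads
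\[
(b-a)\langle R(x,y)u,v\rangle=(b\beta_u-a\beta_v)\left(\langle x,v\rangle\langle y,u\rangle-\langle x,u\rangle\langle y,v\rangle\right).
\]
As $\langle R(x,y)u,v\rangle=\langle R(u,v)x,y\rangle$, the map $R(u,v)$ is a multiple of $u\wedge v$ when $a\neq b$. By indecomposability, $A$ has only one eigenspace.
\end{proof}

\begin{lemma}\label{l:rad}
Let $g'$ be a smooth metric on a ball centered at $p$, with $g'_p=g_p$. Then all values of $T$ away from $p$ are multiples of $X$ if and only if $g'=g-\psi(r)dr^2$ for some function $\psi$. In this case, away from $p$,
\begin{equation}\label{eq:T}
T(u,u)=\frac{\frac12\psi'(r)\,dr(u)^2+\psi(r)\Hess r(u,u)}{1-\psi(r)}\,\grad r .
\end{equation}
\end{lemma}
\begin{proof}
For any two metrics, $g'(T(u,u),w)=\frac12(\nabla_wg')(u,u)-(\nabla_ug')(u,w)$. If $g'=g-\psi\,dr^2$, with $\psi$ any smooth function on the punctured ball, this becomes
\begin{equation}\label{eq:kos}
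g'(T(u,u),w)=\big(d\psi(u)dr(u)+\psi\Hess r(u,u)\big)dr(w)-\tfrac12d\psi(w)dr(u)^2.
\end{equation}
When $\psi$ depends only on $r$, we obtain \eqref{eq:T}, and so the values of $T$ are radial.

Conversely, suppose that the values of $T$ are radial. Then $\nabla\alpha=\nabla'\alpha$ for each $1$-form $\alpha$ that annihilates $X$. Let $h$ be the metric induced by $g'$ on covectors. Identify covectors with vectors by means of $g$, and put $H=h-g$. Since $\nabla'h=0$ and $\nabla g=0$, every vector field $w$ orthogonal to $X$ satisfies
\begin{equation}\label{eq:H}
u\big(H(w,w)\big)=2H(\nabla_uw,w)\qquad\text{for all }u.
\end{equation}
Take $w$ parallel along a ray issuing from $p$. As $H_p=0$, we find that $H$ vanishes on $X^\perp\times X^\perp$. Now \eqref{eq:H} gives $H(\nabla_ww,w)=0$ for every field $w$ orthogonal to $X$. Since
\[
\langle\nabla_ww,X\rangle=-\Hess(r^2/2)(w,w)\leq-\|w\|^2,
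\]
it follows that $H(X,w)=0$. Thus $h$, and hence $g'$, differs from $g$ only in the radial entry. That is, $g'=g-\psi\,dr^2$ on the punctured ball. Taking $u=\grad r$ and $w\perp X$ in \eqref{eq:kos}, we get $d\psi(w)=0$. The spheres around $p$ are connected, so $\psi$ depends only on $r$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:1}}
\begin{proof}
We begin with item ii. Let $c$ be a straight line in the chart of Lemma \ref{l:pos}, and let $q=c(0)$. If $f(q)=0$, the zero function is a minorant of $f^2\circ c$ touching it at $0$. If $f(q)>0$, take $l$ as in \eqref{eq:sub}. Then $l^2$ is such a minorant near $0$, and at $0$
\[
\tfrac12(l^2)''=(l')^2+l\left(a\langle\xi,X\rangle+bl'\right)\geq(l')^2+|v|^2l^2-|v|\,l\,|l'|\geq0.
\]
By Proposition \ref{p:supp}, $f^2\circ c$ is convex.

For item iii, Schur's lemma gives a point $p$ at which the sectional curvatures are not all equal. By Proposition \ref{p:iso}, there is an orthonormal basis with $k=\langle R(e_2,e_1)e_1,e_n\rangle\neq0$. Take $\epsilon<\min\{1,|k|/80\}$ and the function $F$ of Lemma \ref{l:F}. If $F$ were quasiconvexifiable at $p$, Lemma \ref{l:meas} with $f=F$ and $R'=0$ would give $|k|\leq80\epsilon$, a contradiction.

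As for item i, a flat Hadamard manifold is isometric to $\mathbb R^n$. If $M$ is not flat, then either item iii or Proposition \ref{p:waist} provides a function in $\mathcal F$ that is not convexifiable at a minimizer.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:2}}
\begin{proof}
Consider the following countable families of open subsets of $\mathcal C_p$, where $j\geq1$ and $m\geq2$ are integers:
\begin{itemize}
\item[a)] the set of functions that are positive on some sphere $r=s$ with $0<s<1/j$;
\item[b)] if $n\geq3$, for each basis in a countable dense set of orthonormal bases and each $\epsilon=1/m$, the set of functions satisfying \eqref{eq:sand} for some $s\in(0,1/j)$;
\item[c)] the sets of Lemma \ref{l:aff}, in fixed normal coordinates, for all $e,\xi\in\mathbb Q^n$ with $e\neq0$ and $\xi\cdot e\geq0$.
\end{itemize}
All of them are local conditions. Indeed, for $s$ small, the inequalities in a) and b) involve only points near $p$, are preserved by positive multiples, and are satisfied by $r$ and by $F$, respectively. Let $\mathcal G_p$ be the intersection of all these sets. By Proposition \ref{p:baire}, it is a dense $G_\delta$ set containing a smooth function. Take $f\in\mathcal G_p$. The minimizer set of $f$ is convex, so by a) it is $\{p\}$.

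Item i is trivial for $n=2$. For $n\geq3$, b) and Lemma \ref{l:meas} give $\langle(R-R')(e_2,e_1)e_1,e_n\rangle=0$ for a dense set of orthonormal bases, hence for all of them. This is the assertion for orthonormal $u,v$. The general case follows by linearity and skew-symmetry.

For item ii, let $T^{(m)}_X$ be the homogeneous part of degree $m$ in $X$ of the Taylor series of $T$. Take rational $e\neq0$ and $\xi$ with $\xi\cdot e=0$. Lemma \ref{l:aff}, applied to $\xi$ and to $-\xi$, shows that $\xi\cdot T^{(m)}_e(v,v)=0$ for all $m$ and $v$. Such vectors $\xi$ span $e^\perp$. By density,
\begin{equation}\label{eq:par}
T^{(m)}_X(v,v)\in\mathbb RX\qquad\text{for all }m\geq0,\ X\neq0,\ v\in\mathbb R^n.
\end{equation}
As $n\geq2$, this forces $T^{(0)}=0$. The linear map $X\mapsto T^{(1)}_X(v,v)$ must be scalar, so $T^{(1)}_X(v,w)=B(v,w)X$ for a symmetric form $B$. Lemma \ref{l:aff} with $\xi=e$ gives $B(v,v)\geq0$. The Christoffel symbols $\Gamma'=\Gamma-T$ of $g'$ vanish at $p$, so $R'(u,v)w=\partial_u\Gamma'(v,w)-\partial_v\Gamma'(u,w)$ at $p$. This yields \eqref{eq:RB}.

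For item iii, note that the normal coordinates are analytic. Suppose that $f$ is convex near $p$ for an analytic metric $g'$. By item ii and Lemma \ref{l:conf}, we may divide $g'$ by a constant and assume $g'_p=g_p$. The exterior product of $T_X(v,v)$ and $X$ is analytic in $X$, and its Taylor series vanishes by \eqref{eq:par}. So the values of $T$ are radial near $p$, and Lemma \ref{l:rad} gives $g'=g-\psi(r)dr^2$. The function $\psi(s)=1-g'_{se_1}(e_1,e_1)$ is analytic at $0$ and $\psi(0)=0$. By \eqref{eq:T},
\[
e_1\cdot T_{se_1}(e_1,e_1)=\frac{\psi'(s)}{2(1-\psi(s))}.
\]
Hence Lemma \ref{l:aff}, with $\xi=e=e_1$, shows that $\psi(s)\geq0$ for small $s>0$.

Conversely, let an analytic $g'$ have the form \eqref{eq:uniq}, where we may take $c=1$. Again $\psi$ is analytic at $0$, and continuity of $g'$ at $p$ forces $\psi(0)=0$. As $\psi\geq0$, also $\psi'\geq0$ for small $r>0$. By \eqref{eq:T} and the convexity of $r$, the vector $T(u,u)$ is a nonnegative multiple of $X$ near $p$, and by continuity it vanishes at $p$. Along a geodesic of $g'$, the minorants in \eqref{eq:sub} then satisfy $l''(0)\geq0$. By Proposition \ref{p:supp}, $f$ is convex near $p$ for $g'$.
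\end{proof}

\begin{corollary}
Let $f\in\mathcal G_p$. If the sectional curvatures at $p$ are not all equal, then $f$ is not quasiconvexifiable at $p$. If they are not all zero, then $f$ is not convex near $p$ in any smooth chart into $\mathbb R^n$.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem \ref{t:2} i and Proposition \ref{p:iso}. For the second, \eqref{eq:RB} with $R'=0$ gives $\langle R(u,v)v,u\rangle=B(v,v)\geq0$ for orthonormal $u,v$. On a Hadamard manifold this means that all sectional curvatures at $p$ vanish.
\end{proof}

\begin{corollary}
Let $n\geq5$ and let $M_1,M_2,\ldots$ be Riemannian manifolds of dimension $n$. There are a Hadamard manifold of dimension $n$ and a smooth convex function on it, with a unique minimizer $p$, that is not quasiconvex near $p$ in any $C^1$ chart into any $M_j$.
\end{corollary}
\begin{proof}
Let $\mathcal R$ be the space of algebraic curvature tensors on $\mathbb R^n$, whose dimension is $n^2(n^2-1)/12$. Let $\mathcal N$ be the space of trilinear maps $Z$ with $Z(u,v)v\in\spn\{u,v\}$ for all $u,v$. By Proposition \ref{p:iso}, $\dim(\mathcal R\cap\mathcal N)=1$. So there is a linear map $\pi$, defined on all trilinear maps, which vanishes on $\mathcal N$ and maps $\mathcal R$ onto $\mathbb R^D$, where $D=\dim\mathcal R-1$. For $n\geq5$ we have $D>n+n^2$. The bundle of linear frames of $M_j$ has dimension $n+n^2$. Therefore the values $\pi(R')$, where $R'$ is the curvature of some $M_j$ written in some frame, form a null set.

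Now take hyperbolic space in normal coordinates. Add to its metric the term $-\frac13\chi(X)\,Z(u,X)X\cdot v$, where $Z\in\mathcal R$ and $\chi$ is a fixed smooth function with compact support, equal to $1$ near $0$. For $Z$ small the result is a Hadamard manifold, and its curvature at $p=0$ is the hyperbolic one plus $Z$. Choose $Z$ so that the image of this tensor under $\pi$ avoids the null set. By Theorem \ref{t:2} i, any smooth $f\in\mathcal G_p$ has the required property.
\end{proof}

\section{Examples}\label{sec:ex}
In this section we give two examples on the cone $\mathbb S^m_{++}$ of positive definite matrices of order $m$, with the metric $\langle U,V\rangle_P=\tr(P^{-1}UP^{-1}V)$ used in \cite{BFO}. Its geodesics are $t\mapsto P^{1/2}e^{tV}P^{1/2}$. The normal coordinate at the identity $I$ is $\ln P$, and the curvature there is $R(U,V)W=-\frac14[[U,V],W]$. The matrices of determinant one form a totally geodesic Hadamard submanifold $\mathbb P^m$.

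\subsection{Example}
On the hyperbolic plane $\mathbb P^2$, consider
\[
f(P)=\max\left\{P_{12},\ \frac{2P_{12}^2}{\tr P}\right\}.
\]
We claim that $f$ is convex and is not convexifiable at its minimizer $I$.

On the half-space $\tr P>0$, the formula defines a nonnegative, positively homogeneous function which is convex in the Euclidean sense. So at each point $P_0$ it has a linear minorant $l$ with $l(P_0)=f(P_0)\geq0$. A traceless symmetric matrix $V$ of order two satisfies $V^2=\mu^2I$ for some real $\mu$. Hence the geodesics of $\mathbb P^2$ satisfy $\ddot P=\mu^2P$, and the second derivative of $l$ along a geodesic through $P_0$ is $\mu^2l(P_0)\geq0$ at that point. By Proposition \ref{p:supp}, $f$ is convex.

On $\mathbb P^2$ we have $\tr P\geq2$, with equality only at $I$. So Lemma \ref{l:waist}, with $y=P_{12}$ and $\omega=2/\tr P$, proves the rest of the claim. The function $\max\{f,\tr P-3\}$ has the same two properties and compact level sets.

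\subsection{Example}
Let $M=\mathbb S^m_{++}$, with $m\geq2$, and let $E_{ij}$ be the matrix units. For
\[
e_1=(E_{12}+E_{21})/\sqrt2,\qquad e_2=E_{11},\qquad e_n=E_{22},
\]
we get $R(e_2,e_1)e_1=-\frac14(E_{11}-E_{22})$, so $\langle R(e_2,e_1)e_1,e_n\rangle=1/4$. Any $\epsilon<1/320$ in Section \ref{sec:cubic} gives a convex function $F$, a maximum of polynomials in the entries of $\ln P$, that is not quasiconvexifiable at its unique minimizer $I$.

Take a smooth function $\chi$, bounded above, with $\chi'>0$ and $\chi(t)=t$ for $t\leq1$. Then $f=\chi\circ F$ is again a maximum of finitely many smooth functions. It is bounded and nonconstant, so it is not convex on $M$. It is convex on $L_f(1/2)$, and its generalized subgradients, which form the set $\chi'(F)\partial F$, are bounded away from zero on compact sets not containing $I$. Thus $f$ satisfies the hypotheses of \cite[Theorem 4.1]{BFO}, including {\bf h1}--{\bf h3}, with $c=1/2$, any $q$ with $F(q)>1$, and a large ball $\Omega$. The Euclidean hypothesis of convexity near the minimizer fails for $f$ in every $C^1$ chart and after every strictly increasing rescaling of the values. This is the separation proposed in \cite{BFO}, now independent of coordinates.

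Finally, we verify that Theorem \ref{t:2} iii applies to $\mathbb P^m$ for $m\geq3$. The metric is analytic and homogeneous, so it suffices to check indecomposability at $I$. Let $A\neq0$ be skew-symmetric, with eigenvalues $\mathrm i\theta_1,\ldots,\mathrm i\theta_m$ and $\theta_1=-\theta_2\neq0$. On symmetric matrices, the map $W\mapsto[A,W]$ has eigenvalues $\mathrm i(\theta_a+\theta_b)$, $a\leq b$. At least three of them are nonzero, and $I$ is in the kernel. So $R(U,V)$ either vanishes or has rank at least three, whereas $U\wedge V$ has rank at most two.

Hence a decomposition would give a nonzero proper subspace $E$ with $R(U,V)=0$ for $U\in E$ and $V\perp E$. By the symmetries of $R$, the subspace $E$ would be invariant under all curvature operators, that is, under $W\mapsto[A,W]$ for all skew-symmetric $A$. This contradicts the irreducibility of the action of $SO(m)$ on traceless symmetric matrices.

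\section{Final Remarks}
We have shown that curvature produces convex problems which no $C^1$ change of variables makes convex, and that this already happens for maxima of finitely many smooth functions. The results concern the hypothesis of convexity. They do not assert that a Euclidean algorithm fails on these functions. Two questions are left open. The first is whether every convex function on a Hadamard manifold becomes convex near a minimizer in some bi-Lipschitz chart. The second is whether the function in Theorem \ref{t:1} iii can be taken real analytic when the manifold is analytic.

\end{document}
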